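\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\blue}{\ensuremath{\mathsf{blue}}}
\newcommand{\red}{\ensuremath{\mathsf{red}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\emp}{\mathrm{em}}
\newcommand{\ful}{\mathrm{fu}}
\newcommand{\WP}{\textsc{Weak Pruning}}

\title{Competing with the Best Pruned Decision Tree:\\
Hardness of Agnostically Learning Disjunctions at Constant Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
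Optimal pruning of a decision tree by subtree raising is NP-hard. For prediction, however, it is enough to find any classifier that is nearly as accurate as the best pruned tree. We show that this task is intractable as well: even if some pruning is $99\%$ accurate, no polynomial-time learner reaches $51\%$ accuracy, whatever the form of its output. The result assumes the usual conjecture on the hardness of planted constraint satisfaction problems. It holds already when the tree is a path, whose prunings compute disjunctions. Hence it rules out every constant-factor approximation for improper agnostic learning of disjunctions, a classical problem for which, to our knowledge, not even a polynomial-time approximation scheme had been excluded. Under the subexponential form of the conjecture, we exclude the approximation factor $2^{(\log d)^{\gamma}}$ in time $d^{(\log d)^{\gamma}}$, where $d$ is the number of features and $\gamma>0$ is a constant. The main ingredient is unconditional: we construct DNF formulas of width $w$ that distinguish a $(2+\Omega(1))w$-wise independent distribution from a fully independent one with advantage arbitrarily close to~$1$.
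\end{abstract}

\section{Introduction}

The standard methods for learning a decision tree first grow a large tree and then prune it \citep{BFOS84,Quinlan93}. They use two operations. \emph{Subtree replacement} turns a subtree into a leaf, and \emph{subtree raising} substitutes for the subtree of a node the subtree of one of its children. \citet{HSSS25} showed that the two differ sharply in complexity. Optimal replacement takes polynomial time \citep[see also][]{Almuallim96}, while optimal raising is NP-hard and stays intractable under most parameterizations. Local search on decision trees behaves similarly \citep{HSS25}.

These lower bounds concern exact optimization over a fixed set of trees. The purpose of pruning is to predict well, and this leaves two ways around them. We may settle for an approximation, and we may output a different kind of model, such as a rebuilt tree or an ensemble. Both look promising. In the experiments of \citet{HSSS25} the heuristics come close to the optimum, and these authors ask whether more powerful operations can do better. For replacement, one can predict nearly as well as the best pruning even in the online setting \citep{HS97}. Can an efficient algorithm of any kind guarantee the same for raising?

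Behind this question lies one of the oldest problems in learning theory. If the tree is a path, then its prunings compute the disjunctions of the features. Competing with the best disjunction under an arbitrary distribution is the problem of \emph{agnostically learning disjunctions}, posed by \citet{KSS94} together with the agnostic model itself. Let $d$ be the number of features and $\opt$ the error of the best disjunction. For constant $\varepsilon>0$, error $\opt+\varepsilon$ can be reached in time $2^{\tilde\OO(d^{1/2})}$ \citep{KKMS08}, and even in time $2^{\tilde\OO(d^{1/3})}$ \citep{DKR25}. In polynomial time, one can approximate $\opt$ within a factor of roughly $d^{1/3}$ \citep{ABS10}.

The known lower bounds are of three kinds.
\begin{itemize}
\item Some restrict the output. Beating error $1/2$ by a constant is NP-hard, even if $\opt$ is an arbitrarily small constant, when the output must be a disjunction \citep{FGKP09}, a halfspace \citep{FGRW12}, or a function of constantly many halfspaces \citep{GS21}.
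\item Some restrict the algorithm. Correlational statistical query algorithms have complexity $2^{\Omega(\sqrt d)}$ \citep{GKK20}. The algorithm of \citet{DKR25} shows that this bound does not extend to general algorithms.
\item Some demand high precision. The lower bounds for unrestricted learners that follow from the hardness of learning DNF formulas \citep{DS16,DV21} are superpolynomial only if $\varepsilon$ tends to zero. The same holds for the statistical query bound of \citet{Feldman09}.
\end{itemize}
To our knowledge, it has thus remained possible that error $\opt+\varepsilon$ is achievable in polynomial time for every fixed $\varepsilon>0$. Hardness at constant error is known for richer classes, such as halfspaces \citep{Daniely16,Tiegel23} and general decision trees \citep{Vardi26}, but it does not pass to the subclass of disjunctions. We show that the guarantee ruled out for restricted outputs is out of reach for all outputs, assuming that planted constraint satisfaction problems (CSPs) are hard.

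\paragraph{Problem statement.}
A \emph{classifier} is an arbitrary Boolean circuit, and a \emph{pruning} of a decision tree is a tree obtained from it by raising operations. For parameters $\delta>0$ and $c\ge1$ we consider the following relaxation of optimal pruning.
\begin{quote}
$(\delta,c)$-\WP\\
\emph{Instance:} A training data set $(E,\lambda)$ with binary features and a decision tree $T$ of size $s$, such that some pruning of $T$ makes at most $\delta|E|$ errors.\\
\emph{Task:} Find a classifier that is described by at most $s^c$ bits and makes at most $(1/2-s^{-c})|E|$ errors.
\end{quote}
The size bound only serves to prevent memorizing the data. Note that one of the two constant classifiers makes at most $|E|/2$ errors, and that an error-free pruning can be found in polynomial time if one exists \citep{HSSS25}.

\paragraph{Results for raising.}
Our assumption is the \emph{planted CSP hypothesis} (Hypothesis~\ref{hyp}). It says that a random CSP on $N$ variables, planted according to an $r$-wise uniform distribution, looks like an unplanted one as long as it has polynomially fewer than $N^{r/2}$ constraints. We need it for just one CSP of constant arity. Under this hypothesis, $(\delta,c)$-\WP\ has no polynomial-time algorithm for any constants $\delta>0$ and $c\ge1$ (Theorem~\ref{thm:pruning}). This holds even if the cuts of $T$ form a path and $T$ is reasonable in the sense of \citet{HSSS25}. So in the worst case, no stronger pruning operation and no change of model gives a nontrivial guarantee.

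\paragraph{Results for learning.}
It follows that no polynomial-time learner achieves error $1/2-1/\mathrm{poly}(d)$ on all distributions on which some monotone disjunction has error at most $\delta$, however small the constant $\delta>0$ is (Theorem~\ref{thm:learning}). If the hypothesis holds against subexponential-size circuits, then the lower bound on the running time becomes $d^{(\log d)^\gamma}$ and $\delta$ can be as small as $2^{-(\log d)^\gamma}$, for some constant $\gamma>0$. The same statements follow for conjunctions, decision lists, and every other class that contains the disjunctions (Corollary~\ref{cor:approx}).

\paragraph{Techniques.}
As in the work of \citet{KV94} and \citet{DLS14}, we construct many more examples than the learner can read, such that the labels look random but a secret classifier predicts them. The difficulty is that the secret classifier has to be a single OR.

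Suppose that a DNF formula of width $w$ distinguishes an $r$-wise uniform distribution from the uniform one. Then we can hide a bit in a constraint, by making the constraint either planted or uniform. Up to about $N^{r/2}$ bits stay hidden. Someone who knows the planted assignment can decode each bit with the formula, and hence with a disjunction over about $N^w$ features. So we get polynomially more hidden bits than features precisely when $r>2w$. Any such gain can be iterated: the hidden bits encode the planted assignment of a larger CSP, whose constraints hide even more bits. This resembles the self-composition of pseudorandom generators \citep[e.g.,][]{IKOS08}. Here each level raises the number of features to the power $w$ and the number of hidden bits to the power $w+1$.

The iteration requires a formula that is almost always correct. The classical examples of DNF formulas that are not fooled by limited independence \citep[see][]{LV96,Bazzi09} have advantage $2^{-\Theta(r/w)}$, which is too small. An OR can tell apart two distributions that merely have the same low-order marginals \citep{NS94,BIVW16}, but these marginals are far from uniform and would reveal the planted assignment. Our main technical result (Theorem~\ref{thm:gadget}) is a formula with $r\ge(2+\Omega(1))w$ and advantage $1-o(1)$. It also tolerates a constant rate of noise in its inputs, so that decoding errors do not accumulate from level to level.

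\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, and $\log$ has base $2$. Randomized algorithms must succeed with probability at least $2/3$. The \emph{advantage} of a test for two distributions is the absolute difference of its two acceptance probabilities. A \emph{monotone DNF formula of width $w$} is an OR of terms, each of which is an AND of exactly $w$ variables.

\textit{Data and trees.}
A training data set $(E,\lambda)$ is a multiset $E$ of examples from $\{0,1\}^d$, each with a label $\lambda(e)\in\{\blue,\red\}$. We identify $\blue$ with $1$, $\red$ with $0$, and an example with the set of features in which it has value $1$. The \emph{monotone disjunction} of $S\subseteq[d]$ classifies $e$ as $\blue$ if and only if $e\cap S\neq\emptyset$. The inner nodes of a decision tree are its \emph{cuts}, and their number is its \emph{size}. Following \citet{HSSS25}, we call a tree \emph{reasonable} if every leaf receives an example and carries a most frequent label among the examples that it receives.

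The tree $T_d$ has $d$ cuts arranged in a path. The $i$th cut sends an example with value $1$ in feature $i$ to a $\blue$ leaf and passes all other examples on. The path ends in a $\red$ leaf. This tree also underlies Theorem~5.1 of \citet{HSSS25}. A raising operation can delete any cut together with its $\blue$ leaf. Hence every monotone disjunction is computed by a pruning of $T_d$.

\textit{Planted CSPs.}
Let $Q$ be a distribution on $\Z_q^K$. It is \emph{$r$-wise uniform} if its marginal on any $r$ coordinates is uniform. A \emph{constraint} on $N$ variables is a sequence $((v_1,c_1),\dots,(v_K,c_K))$ of distinct indices $v_j\in[N]$ and shifts $c_j\in\Z_q$. In a \emph{uniform} constraint, the indices and the shifts are uniformly random. In a constraint \emph{planted} with an assignment $\sigma\in\Z_q^N$, the indices are uniformly random and $c_j=\sigma(v_j)-z_j$, where $z$ is drawn from $Q$.

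\begin{hypothesis}[Planted CSP hypothesis]\label{hyp}
Let $Q$ be a fixed $r$-wise uniform distribution on $\Z_q^K$ with full support, and let $\beta<r/2$ be a constant. Consider $\lfloor N^\beta\rfloor$ independent constraints that are either all uniform or all planted with the same uniformly random, hidden assignment. Every family of circuits of size polynomial in $N$ has advantage $o(1)$ in distinguishing the two cases.

The \emph{subexponential} form states that there is a constant $\kappa\in(0,1)$, depending on $Q$ and $\beta$, such that for all large $N$ circuits of size $2^{N^\kappa}$ have advantage at most $N^{-\kappa}$.
\end{hypothesis}

Assumptions of this type go back to \citet{Goldreich00} and \citet{Feige02}; see also \citet{BKS13}. The model with a general distribution $Q$ is that of \citet{FPV18}. For $q=2$ they show that the threshold for statistical algorithms is at about $N^{(r+1)/2}$ constraints. For the corresponding refutation problem, the same threshold is attained by spectral algorithms \citep{AOW15} and is optimal for the sum-of-squares hierarchy over every finite alphabet \citep{KMOW17}. Full support means that a constant fraction of the planted constraints is pure noise, which protects against Gaussian elimination.

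\textit{Biased bits.}
Let $\mu$ be the distribution of independent bits that are $1$ with probability $1/16$; the number of bits will be clear from the context. Expectations are over $\mu$ unless stated otherwise. A function $g$ is \emph{orthogonal to degree $J$} if $\Ex[gP]=0$ for every polynomial $P$ of degree at most $J$. Hypercontractivity \citep[Theorem~10.21]{ODonnell14} gives $\Ex[P^4]\le144^J\,\Ex[P^2]^2$ for every such $P$. By H\"older's inequality, $\Ex[P^2]^3\le\Ex[|P|]^2\,\Ex[P^4]$. Together,
\begin{equation}\label{eq:hyper}
\Ex[P^2]\le144^J\,\Ex[|P|]^2 .
\end{equation}

\textit{Noise.}
An \emph{$\eta$-noise} is given by two rates $\eta_0,\eta_1\in[0,\eta]$. It turns a bit string $y$ into a string $\tilde y$ by flipping each $0$ with probability $\eta_0$ and each $1$ with probability $\eta_1$, independently.

\section{Results for Limited Independence}

This section is unconditional. We prove the following theorem, in which the noise rate $\eta$ does not depend on the error $\varepsilon$. We make no attempt to optimize constants.

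\begin{theorem}\label{thm:gadget}
There is a constant $\eta\in(0,1)$ with the following property. For every $\varepsilon>0$ and every sufficiently large integer $a$, there are a monotone DNF formula $F$ of width $w=50000a$ on some number $K$ of variables and a distribution $\nu$ on $\{0,1\}^K$ with full support such that
\begin{enumerate}
\item[(i)] $\nu$ and $\mu$ have the same marginal on any $2w+4a$ coordinates, and
\item[(ii)] for every $\eta$-noise, $\Pr_{y\sim\mu}[F(\tilde y)=0]\le\varepsilon$ and $\Pr_{y\sim\nu}[F(\tilde y)=1]\le\varepsilon$.
\end{enumerate}
\end{theorem}

Throughout this section, $w=50000a$ and $\xi=2^{-a}$. The formula $F$ will be an OR of many disjoint copies of
\[
f(y)=\bigwedge_{i=1}^{w}\,(y_{i,1}\vee y_{i,2}),\qquad y\in\{0,1\}^{2w}.
\]
Multiplying out shows that $f$ is a monotone DNF formula of width $w$. Call a pair $(y_{i,1},y_{i,2})$ \emph{empty}, \emph{single}, or \emph{full} if it contains zero, one, or two $1$s. Under $\mu$, these states have probabilities $225/256$, $30/256$, and $1/256$. Let $\emp(y)$ and $\ful(y)$ be the numbers of empty and of full pairs.

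The construction exploits a difference between two ways of satisfying $f$. If we condition on $f(y)=1$, then about a $1/31$ fraction of the pairs is full. If we condition on one particular term of $f$, then about a $1/16$ fraction is full. So the typical satisfying assignments contribute only an exponentially small share of the probability of each term, and this remains true for monomials that are slightly longer than a term. We can therefore remove the typical satisfying assignments and repair all of these probabilities by a tiny correction. The first lemma provides the correction. Its variables indicate which pairs are full.

\begin{lemma}\label{lem:psi}
Let $A=\{u\in\{0,1\}^w:\sum_i u_i\le w/20\}$. There is a function $\psi\colon\{0,1\}^w\to\mathbb R$ that is orthogonal to degree $10a$ and satisfies $|\psi(u)-\one_A(u)|\le\xi$ for all $u$.
\end{lemma}

\begin{proof}
The threshold $w/20$ is $4/5$ of the mean $w/16$. The Chernoff bound gives $\mu(A)\le\exp(-w/800)=\exp(-62.5a)$. Let $P$ have degree at most $10a$. By the Cauchy--Schwarz inequality, \eqref{eq:hyper}, and $144\le\exp(5)$,
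\[
|\Ex[\one_AP]|\le\sqrt{\mu(A)\cdot144^{10a}}\;\Ex[|P|]\le\exp(-6a)\,\Ex[|P|]\le\xi\,\Ex[|P|].
\]
Thus the linear functional $P\mapsto\Ex[\one_AP]$ has norm at most $\xi$ on the subspace of $L^1(\mu)$ formed by these polynomials. By the Hahn--Banach theorem, it extends to $L^1(\mu)$ with the same norm. The extension has the form $P\mapsto\Ex[gP]$ for a function $g$ with $|g|\le\xi$ everywhere. Put $\psi=\one_A-g$.
\end{proof}

Next, we build a function that is close to $1$ on the typical satisfying assignments of $f$, is almost nonnegative, and is orthogonal to a degree larger than $w$. To accommodate noise, we allow a few empty pairs and define
\[
G=\{y\in\{0,1\}^{2w}:\ \emp(y)\le a\ \text{ and }\ \emp(y)+\ful(y)\le w/20\}.
\]

\begin{lemma}\label{lem:h}
There is a function $h\colon\{0,1\}^{2w}\to\mathbb R$ that is orthogonal to degree $w+2a$, satisfies $-\xi<h\le1$ everywhere, and satisfies $h\ge1-2\xi$ on $G$.
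\end{lemma}

\begin{proof}
\textbf{Outline:}
We first extend $\psi$ to inputs with empty pairs so that its mean over each pair is zero. This yields the orthogonality. We then correct the values on inputs with empty pairs by multiplying with a polynomial of small degree.

\emph{Step 1: Extension.}
Given $y$, define a random vector $u\in\{0,1\}^w$ as follows. Let $u_i=1$ if pair $i$ is full and $u_i=0$ if it is single. If it is empty, let $u_i=1$ with probability $1/31$, independently of the other pairs. Let $\bar\psi(y)$ be the expectation of $\psi(u)$. By Lemma~\ref{lem:psi}, we have $-\xi\le\bar\psi\le1+\xi$. If $y\in G$, then $u$ always lies in $A$, and so $\bar\psi(y)\ge1-\xi$. Put
\[
\rho=\frac{31}{225}\qquad\text{and}\qquad h_0(y)=(-\rho)^{\emp(y)}\,\bar\psi(y).
\]

\emph{Step 2: The function $h_0$ is orthogonal to degree $w+10a$.}
It suffices to consider a multilinear monomial $P$ of degree at most $w+10a$.

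Suppose first that $P$ contains no variable of some pair $i$. Fix all other pairs. Let $x_1$ and $x_2$ be the values of $h_0$ when pair $i$ is single and full, respectively. When pair $i$ is empty, the value is $-\rho\,(30x_1+x_2)/31$. Hence the mean of $h_0$ over pair $i$ is
\[
\frac{30x_1+x_2}{256}-\frac{225}{256}\cdot\frac{31}{225}\cdot\frac{30x_1+x_2}{31}=0,
\]
and $\Ex[h_0P]=0$.

Now suppose that $P$ contains a variable of every pair. Let $I$ be the set of pairs of which it contains both variables, so $|I|\le10a$. Condition on $P(y)=1$. Then no pair is empty, the pairs in $I$ are full, and every other pair is full with probability $1/16$, independently. Therefore
\[
\Ex[h_0\mid P=1]=\Ex_{u\sim\mu}\Big[\psi(u)\ \Big|\ \prod_{i\in I}u_i=1\Big]=0,
\]
because $\psi$ is orthogonal to degree $10a$.

\emph{Step 3: Correction.}
Let $R$ be the univariate polynomial of degree at most $4a$ with $R(j)=(-\rho)^{-j}$ for the integers $0\le j\le a$ and $R(j)=0$ for the integers $a<j\le4a$. For an integer $x>4a$, Lagrange interpolation gives
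\[
|R(x)|\le\sum_{j=0}^{a}\rho^{-j}\binom{x}{j}\binom{x-j-1}{4a-j}\le\rho^{-a}\sum_{j=0}^{x}\binom xj2^{x-j}=\rho^{-a}\,3^x .
\]
Since $1/\rho\le8$ and $3\rho\le1/2$, we obtain $\rho^x|R(x)|\le8^a2^{-x}\le\xi/2$ for these $x$.

Put $h_1(y)=R(\emp(y))\,h_0(y)$. As $\emp(y)=\sum_i(1-y_{i,1})(1-y_{i,2})$, the factor $R(\emp(y))$ is a polynomial in $y$ of degree at most $8a$. By Step~2, $h_1$ is orthogonal to degree $w+2a$. Moreover, $h_1(y)=\bar\psi(y)$ if $\emp(y)\le a$, and $|h_1(y)|\le(1+\xi)\,\xi/2\le\xi$ otherwise. So $-\xi\le h_1\le1+\xi$ everywhere and $h_1\ge1-\xi$ on $G$. The function $h=h_1/(1+\xi)$ has all the required properties.
\end{proof}

Under the density $1-h$, the formula $f$ is far less likely to be true than under $\mu$, while the marginals on $w+2a$ coordinates are unchanged. It remains to double this number of coordinates. For this, we perturb all copies of $f$ by the same random multiple of $h$. The multiplier is almost always $-1$ but has mean zero. As a result, a test must examine two copies in depth before it can notice anything.

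\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
\textbf{Choice of $\eta$:}
Let $b=10^{-10}$. Draw one pair from $\mu$ and apply the noise. Consider the following three probabilities: that the noisy pair is nonempty; that the original pair is empty, given that the noisy pair is nonempty; and that the original pair is empty or full, given that the noisy pair is nonempty. Without noise they equal $31/256$, $0$, and $1/31$, and they are continuous in the two noise rates near zero. Choose $\eta\in(0,1)$ such that, for every $\eta$-noise, the first is within a factor $\exp(b/4)$ of $31/256$, the second is at most $10^{-5}$, and the third is at most $1/25$. This choice depends on neither $a$ nor $\varepsilon$.

\textbf{Construction:}
Let $\pi=(31/256)^w$, $M=\lceil\exp(bw/2)/\pi\rceil$, and $K=2wM$. Split $y\in\{0,1\}^K$ into blocks $y^1,\dots,y^M$ of $2w$ bits and put $F(y)=\bigvee_{i=1}^Mf(y^i)$.

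Let $h$ be the function from Lemma~\ref{lem:h}. Let $\Lambda$ be a random variable that equals $-1$ with probability $1/(1+\xi)$ and $1/\xi$ with probability $\xi/(1+\xi)$. Its mean is zero. For both values of $\Lambda$, the function $1+\Lambda h$ is nonnegative and has mean $1$, so it is a probability density with respect to $\mu$. To sample from $\nu$, draw $\Lambda$ once, and then draw the $M$ blocks independently with density $1+\Lambda h$. Since $1+h/\xi>0$, the distribution $\nu$ has full support.

\textbf{Property (i):}
The density of $\nu$ with respect to $\mu$ is
\[
\Ex_\Lambda\prod_{i=1}^M\big(1+\Lambda h(y^i)\big)=1+\sum_{I\subseteq[M],\,|I|\ge2}\Ex_\Lambda\big[\Lambda^{|I|}\big]\prod_{i\in I}h(y^i),
\]
where the summands with $|I|=1$ have vanished because $\Lambda$ has mean zero. Let $P$ be a monomial of degree at most $2w+4a$, and let $|I|\ge2$. In some block $i\in I$, the monomial has degree at most $w+2a$. The blocks are independent under $\mu$, so Lemma~\ref{lem:h} yields $\Ex[P\prod_{i\in I}h(y^i)]=0$. Thus $P$ has the same mean under $\nu$ as under $\mu$, which proves~(i).

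\textbf{Property (ii):}
Fix an $\eta$-noise. Consider a single block $y\sim\mu$ and let $\tilde\pi=\Pr[f(\tilde y)=1]$. By the choice of $\eta$, the number $\tilde\pi$ is within a factor $\exp(bw/4)$ of $\pi$. Hence
\[
\exp(bw/4)\le M\tilde\pi\le2\exp(3bw/4).
\]
Under $\mu$, the noisy input therefore falsifies $F$ with probability $(1-\tilde\pi)^M\le\exp(-\exp(bw/4))$.

Conditioned on $f(\tilde y)=1$, the pairs of the block are still independent. Each is empty with probability at most $10^{-5}$, whereas $a/w=2\cdot10^{-5}$. Each is empty or full with probability at most $1/25$. By Hoeffding's inequality, $\Pr[y\notin G\mid f(\tilde y)=1]\le2\exp(-2bw)$. We have $1-h\le2\xi$ on $G$ and $1-h\le2$ everywhere. So a block drawn with density $1-h$ satisfies $f$ after the noise with probability
\[
\tilde\pi\cdot\Ex\big[1-h(y)\ \big|\ f(\tilde y)=1\big]\le\tilde\pi\,\big(2\xi+4\exp(-2bw)\big)\le\tilde\pi\exp(-bw)
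\]
for large $a$. By the union bound over the blocks, under $\nu$ the noisy input satisfies $F$ with probability at most
\[
\Pr[\Lambda\ne-1]+M\tilde\pi\exp(-bw)\le\xi+2\exp(-bw/4).
\]
Both error bounds are independent of the noise rates and tend to zero as $a$ grows.
\end{proof}

\section{Hardness Results for Subtree Raising}

We now use Theorem~\ref{thm:gadget} to prove our main result.

\begin{theorem}\label{thm:pruning}
No randomized polynomial-time algorithm solves $(\delta,c)$-\WP\ in either of the following settings.
\begin{enumerate}
\item[(a)] Hypothesis~\ref{hyp} holds, and $\delta>0$ and $c\ge1$ are arbitrary constants.
\item[(b)] The subexponential form of Hypothesis~\ref{hyp} holds, $\delta=2^{-(\log s)^\gamma}$, and $c=(\log s)^\gamma$, for a suitable constant $\gamma>0$.
\end{enumerate}
This is true even if $T=T_d$, the tree is reasonable, and $|E|\ge d^{9c}$.
\end{theorem}

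We first describe a random data set. Lemma~\ref{lem:complete} shows that some disjunction classifies it almost perfectly, and Lemma~\ref{lem:sound} shows that its labels appear to be independent of the examples.

\medskip
\noindent\textbf{The CSP:}
Let $\eta$ be the constant of Theorem~\ref{thm:gadget} and put $\varepsilon=\eta/48$. Apply the theorem with this $\varepsilon$ and some $a\ge2$, and fix the resulting $F$, $w$, $K$, and $\nu$ once and for all. Define a distribution $Q$ on $\Z_{16}^K$ as follows. Draw $y\sim\nu$. Put $z_j=0$ if $y_j=1$, and choose $z_j$ uniformly and independently from $\Z_{16}\setminus\{0\}$ otherwise. Applied to $y\sim\mu$, the same procedure gives the uniform distribution on $\Z_{16}^K$. Hence $Q$ has full support and is $r$-wise uniform for $r=2w+4a$. We use Hypothesis~\ref{hyp} only for this $Q$ and for $\beta=w+2<r/2$.

\medskip
\noindent\textbf{Evaluating formulas by disjunctions:}
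Let $\Phi$ be a monotone DNF formula of width $k$ on $m$ variables, and let $x_1,\dots,x_m$ be subsets of a set $U$. Define
\[
\Phi\langle x_1,\dots,x_m\rangle=\bigcup_{\text{terms }\{j_1<\dots<j_k\}\text{ of }\Phi}x_{j_1}\times\dots\times x_{j_k}\ \subseteq\ U^k .
\]
For $S\subseteq U$, a product meets $S^k$ if and only if each of its factors meets $S$. Therefore
\begin{equation}\label{eq:compose}
\Phi\langle x_1,\dots,x_m\rangle\cap S^k\neq\emptyset
\quad\Longleftrightarrow\quad
\Phi\big(\one[x_1\cap S\ne\emptyset],\dots,\one[x_m\cap S\ne\emptyset]\big)=1 .
\end{equation}
Note that $\Phi\langle x_1,\dots,x_m\rangle$ can be computed without knowing $S$.

\medskip
\noindent\textbf{Construction:}
The parameters are positive integers $L$, $\tau$, and $N\ge\max\{16,\,2\tau,\,K^2/\varepsilon\}$. Put
\begin{equation}\label{eq:sizes}
N_i=N^{(w+1)^i}\quad(0\le i\le L),\qquad n=N_L=N^{(w+1)^L},\qquad d=(16N)^{\tau w^L}.
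\end{equation}
There are levels $0,\dots,L$. Level $i$ has a list of \emph{message bits}, and for each message bit one \emph{row}, which is a subset of a universe $U_i$.

\emph{Description of the message bits:}
Draw assignments $\sigma_i\in\Z_{16}^{N_i}$ for $0\le i<L$ and labels $\lambda_1,\dots,\lambda_n\in\{0,1\}$, uniformly and independently. For $i<L$, level $i$ has the $16N_i$ message bits $\one[\sigma_i(v)=c']$ for $(v,c')\in[N_i]\times\Z_{16}$. We denote the corresponding rows by $x_i(v,c')$. The message bits of level $L$ are $2\tau-1$ copies of each label.

\emph{Description of the rows:}
At level $0$, put $U_0=[N]\times\Z_{16}$ and $x_0(v,c')=\{(v,c')\}$. At level $i\ge1$, put $U_i=U_{i-1}^w$. For each message bit of level $i$, independently draw a constraint $((v_1,c_1),\dots,(v_K,c_K))$ on $N_{i-1}$ variables. The constraint is uniform if the bit is $1$, and planted with $\sigma_{i-1}$ if the bit is $0$. The row of the message bit is
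\[
F\big\langle x_{i-1}(v_1,c_1),\dots,x_{i-1}(v_K,c_K)\big\rangle\subseteq U_i .
\]

\emph{Description of the data set:}
The majority function on $2\tau-1$ bits is a monotone DNF formula $\mathrm{Maj}$ of width $\tau$. For $j\in[n]$, let $e_j=\mathrm{Maj}\langle x_1,\dots,x_{2\tau-1}\rangle$, where $x_1,\dots,x_{2\tau-1}$ are the rows of the copies of $\lambda_j$. We regard $e_j\subseteq U_L^\tau$ as an example with $|U_L^\tau|=d$ binary features and give it the label $\lambda_j$. Let $\mathcal H_0$ be the distribution of the resulting data set.

\begin{lemma}\label{lem:complete}
With probability at least $3/4-o(1)$, some monotone disjunction makes at most $2^{-\tau}n$ errors on a data set drawn from $\mathcal H_0$. The term $o(1)$ tends to zero as $N\to\infty$, uniformly in $L$ and $\tau$.
\end{lemma}

\begin{proof}
Fix all assignments and labels. Put $S_0=\{(v,\sigma_0(v)):v\in[N]\}$ and $S_i=S_{i-1}^w$. The \emph{decoded bit} of a row of level $i$ is $1$ if the row meets $S_i$, and $0$ otherwise. The row is \emph{wrong} if its decoded bit differs from its message bit. Call a level $i<L$ \emph{good} if at most a $3\varepsilon$ fraction of its rows is wrong, that is, at most $48\varepsilon N_i=\eta N_i$ rows. Level $0$ has no wrong rows.

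\emph{Step 1: One level.}
Let $1\le i\le L$. Condition on the constraints of all lower levels and assume that level $i-1$ is good. The rows of level $i$ are then independent. We claim that each is wrong with probability at most $2\varepsilon$.

Consider the constraint of one row. We may draw its indices $v_j$ independently instead of requiring them to be distinct, since this changes every probability by at most $K^2/N\le\varepsilon$. The shifts are $c_j=\sigma_{i-1}(v_j)-z_j$. Here $z$ is obtained from a string $y$ as in the definition of $Q$, with $y\sim\mu$ if the message bit is $1$ and $y\sim\nu$ if it is $0$. Thus $y_j$ is the message bit of the row $x_{i-1}(v_j,c_j)$. Let $\tilde y_j$ be the decoded bit of that row.

Given $y$, the pairs $(v_j,c_j)$ are independent. If $y_j=1$, then $(v_j,c_j)$ is uniform among the $N_{i-1}$ positions with message bit $1$. If $y_j=0$, it is uniform among the $15N_{i-1}$ positions with message bit $0$. As level $i-1$ is good, $\tilde y$ arises from $y$ by an $\eta$-noise. By \eqref{eq:compose}, the decoded bit of our row is $F(\tilde y)$. By Theorem~\ref{thm:gadget}(ii), it differs from the message bit with probability at most $\varepsilon$. This proves the claim.

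\emph{Step 2: All levels.}
Let $1\le i<L$. If level $i-1$ is good, then by Step~1 and Hoeffding's inequality, level $i$ fails to be good with probability at most $\exp(-32\varepsilon^2N_i)$. The sum of these bounds over all $i\ge1$ is $o(1)$. So level $L-1$ is good with probability $1-o(1)$.

\emph{Step 3: The examples.}
Assume that level $L-1$ is good and consider the disjunction of $S_L^\tau$. By \eqref{eq:compose}, it misclassifies $e_j$ only if at least $\tau$ of the $2\tau-1$ rows for $\lambda_j$ are wrong. By Step~1 and $2\varepsilon\le1/8$, this has probability at most
\[
\binom{2\tau-1}{\tau}8^{-\tau}\le2^{2\tau-2}\,8^{-\tau}=2^{-\tau}/4 .
\]
Markov's inequality completes the proof.
\end{proof}

For $1\le i\le L$, let $\mathcal H_i$ be the distribution of the data set when all constraints of levels $1,\dots,i$ are uniform, regardless of the message bits, and the rest of the construction is unchanged. The examples are determined by the constraints. Hence, under $\mathcal H_L$ the labels are uniformly random and independent of the examples.

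\begin{lemma}\label{lem:sound}
Suppose that a randomized circuit of size $C$ distinguishes $\mathcal H_0$ from $\mathcal H_L$ with advantage $\Delta$. Then for some $N'\ge N$, a circuit of size $C+(nd)^{\OO(1)}$ distinguishes $(N')^{w+2}$ planted constraints on $N'$ variables from uniform ones with advantage at least $\Delta/L$.
\end{lemma}

\begin{proof}
For some $i\in[L]$, the circuit has advantage at least $\Delta/L$ for $\mathcal H_{i-1}$ and $\mathcal H_i$. Let $N'=N_{i-1}$. Level $i$ has at most $N\cdot N_i\le(N')^{w+2}$ message bits.

Under $\mathcal H_{i-1}$, the assignment $\sigma_{i-1}$ affects the data set only through the planted constraints of level $i$. Indeed, its only other role is to define the message bits of level $i-1$, and the rows of that level do not depend on these bits: they are fixed if $i=1$, and they come from uniform constraints if $i>1$.

Given $(N')^{w+2}$ input constraints, we therefore proceed as follows. We draw the labels and the assignments $\sigma_i,\dots,\sigma_{L-1}$, which determine the message bits of levels $i,\dots,L$. Below level $i$ we draw uniform constraints, and above level $i$ we follow the construction. At level $i$, we use a new uniform constraint for each message bit $1$ and the next unused input constraint for each message bit $0$. We then compute the rows and the examples in time $(nd)^{\OO(1)}$ and apply the given circuit.

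The data set has distribution $\mathcal H_{i-1}$ if the input is planted and distribution $\mathcal H_i$ if it is uniform. By averaging, we can fix all of our own random choices without decreasing the advantage.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pruning}]
Suppose that $\mathcal A$ is such an algorithm. We use the tree $T_d$, so $s=d$. Put $B=d^c$. Below, we choose $L$ and $\tau$ such that for all large $N$
\begin{equation}\label{eq:params}
n\ge B^9\qquad\text{and}\qquad2^{-\tau}+1/B\le\delta .
\end{equation}
Note that $B\ge d\ge N$.

\textbf{The test:}
Given a data set from $\mathcal H_0$ or $\mathcal H_L$, let $g=\lceil n^{2/3}\rceil$. Add $g$ $\blue$ copies of each of the $d$ unit vectors and $g$ $\red$ copies of the zero vector. So every leaf of $T_d$ receives $g$ new examples that carry its label. Call the result $(E,\lambda)$. By \eqref{eq:params}, the number of new examples is $(d+1)g\le4Bn^{2/3}\le n/B$.

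If $T_d$ is not reasonable for $(E,\lambda)$, then accept. Otherwise, run $\mathcal A$ for its polynomial number of steps. Accept if it returns a classifier of at most $B$ bits with at most $(1/2-1/B)|E|$ errors. This test takes time $n^{\OO(1)}$.

\textbf{Acceptance under $\mathcal H_0$:}
By Lemma~\ref{lem:complete} and \eqref{eq:params}, with probability at least $3/4-o(1)$ some pruning of $T_d$ makes at most $2^{-\tau}n+n/B\le\delta|E|$ errors. In that case, the test either accepts immediately or runs $\mathcal A$ on a valid instance. It thus accepts with probability at least $\frac23\cdot\frac34-o(1)=\frac12-o(1)$.

\textbf{Acceptance under $\mathcal H_L$:}
Fix the $n$ original examples. Their labels are independent fair coins. If $T_d$ is not reasonable, then at some leaf the numbers of original $\blue$ and $\red$ examples differ by more than $g$. By Hoeffding's inequality, this has probability at most $2(d+1)\exp(-g^2/(2n))=o(1)$.

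A classifier with at most $(1/2-1/B)|E|$ errors makes at most $(1/2-1/(2B))\,n$ errors on the original examples, because $|E|\le n+n/B$. There are fewer than $2^{B+1}$ classifiers of at most $B$ bits. By Hoeffding's inequality and the union bound, the probability that one of them is this accurate is at most $2^{B+1}\exp(-n/(2B^2))=o(1)$.

So the test has advantage at least $1/3$ for all large $N$. By Lemma~\ref{lem:sound}, for some $N'\ge N$ there is a circuit of size $n^{\OO(1)}$ with advantage at least $1/(3L)$ for the planted CSP on $N'$ variables with $(N')^{w+2}$ constraints.

\textbf{Parameters for (a):}
Choose a constant $\tau$ with $2^{-\tau}\le\delta/2$. Then choose a constant $L$ with $(w+1)^L\ge18c\tau w^L$. By \eqref{eq:sizes} and $N\ge16$, we have $B^9\le N^{18c\tau w^L}\le n$. Hence \eqref{eq:params} holds for large $N$. As $n$ is polynomial in $N$, we obtain polynomial-size circuits with constant advantage for infinitely many $N'$. This contradicts Hypothesis~\ref{hyp}.

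\textbf{Parameters for (b):}
Let $\kappa$ be the constant of the subexponential hypothesis. Define $\theta\in(0,1)$ by $w=(w+1)^{1-\theta}$ and put $\gamma=\theta/4$. Let $L$ be the largest integer such that $W:=(w+1)^L\le N^{\kappa/2}$, and put $\tau=\lceil W^{\theta/2}\rceil$. Then $W=\Theta(N^{\kappa/2})$, $L=\OO(\log N)$, and $2\tau\le N$ for large $N$. By \eqref{eq:sizes},
\[
\log n=W\log N\qquad\text{and}\qquad\log d=\tau W^{1-\theta}\log(16N)=W^{1-\theta/2+o(1)} .
\]
Thus $\log B=(\log d)^{1+\gamma}\le W^{1-\theta/4+o(1)}$, which gives $n\ge B^9$. Furthermore, for large $N$ we have $\log(1/\delta)=(\log d)^\gamma\le W^{\theta/4}\le\tau-1$ and $1/B\le\delta/2$. So \eqref{eq:params} holds. The resulting circuit has size $2^{\OO(W\log N)}\le2^{(N')^\kappa}$ and advantage at least $1/(3L)>(N')^{-\kappa}$. This contradicts the subexponential hypothesis.
\end{proof}

\section{Hardness Results for Agnostic Learning}

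A \emph{learner} receives independent samples from an unknown distribution on $\{0,1\}^d\times\{\blue,\red\}$ and outputs a classifier. The \emph{error} of a classifier is the probability that it mislabels a new sample.

\begin{theorem}\label{thm:learning}
Assume Hypothesis~\ref{hyp}, and let $\delta>0$ and $c\ge1$ be constants. No learner with running time $d^c$ achieves error at most $1/2-d^{-c}$ on every distribution on which some monotone disjunction has error at most $\delta$. Under the subexponential form of the hypothesis, there is a constant $\gamma>0$ such that the same holds for $\delta=2^{-(\log d)^\gamma}$ and $c=(\log d)^\gamma$.
\end{theorem}

\begin{proof}
Consider an instance of $(\delta,c)$-\WP\ with $T=T_d$ and $|E|\ge d^{9c}$. A pruning of $T_d$ computes a monotone disjunction if it keeps the $\red$ leaf, and the constant $\blue$ otherwise. We may assume that $\delta\le1/4$ and that $d$ is large. If the constant $\blue$ makes at most $\delta|E|$ errors, then we output it. Otherwise, we run the learner on the uniform distribution over the labeled examples. This takes time polynomial in the size of the instance. The output has at most $d^c$ bits, and with probability at least $2/3$ it makes at most $(1/2-d^{-c})|E|$ errors. This contradicts Theorem~\ref{thm:pruning}.
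\end{proof}

\begin{corollary}\label{cor:approx}
Let $\mathcal C$ be a class of Boolean functions that contains all monotone disjunctions or all monotone conjunctions, and let $\opt$ be the smallest error of a function in $\mathcal C$. Under Hypothesis~\ref{hyp}, there is no constant $\alpha\ge1$ for which a polynomial-time learner always achieves error $\alpha\cdot\opt+1/4$. Under the subexponential form, there is a constant $\gamma>0$ such that this is impossible for $\alpha=2^{(\log d)^\gamma}$ and running time $d^{(\log d)^\gamma}$.
\end{corollary}

\begin{proof}
Negating all features and labels exchanges monotone conjunctions and disjunctions, so we may assume that $\mathcal C$ contains the disjunctions. If one of them has error at most $1/(8\alpha)$, then the learner achieves error $3/8$. This contradicts Theorem~\ref{thm:learning}. For the second statement, take any $\gamma$ smaller than the constant in that theorem.
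\end{proof}

\section{Outlook}

Under the planted CSP hypothesis, the gap between the two pruning operations survives approximation and every change of the output model. For replacement, the best pruning can be computed exactly. For raising, an almost perfect pruning may exist while no efficient learner does noticeably better than guessing. An explanation for the good performance of raising heuristics must therefore use properties of real data or of the trees grown from it.

Our hardness results are conditional, and they use the hypothesis close to its conjectured threshold. It would be valuable to derive them from the hardness of noisy XOR or of lattice problems. One route to a weaker assumption is to improve Theorem~\ref{thm:gadget}: can the ratio between the independence and the width be made arbitrarily large while the advantage stays close to $1$?

Large quantitative gaps remain as well. At constant error, our lower bound on the running time is quasi-polynomial, whereas the algorithm of \citet{DKR25} takes time $2^{\tilde\OO(d^{1/3})}$. Similarly, we do not exclude a polynomial-time learner with approximation factor $d^{o(1)}$. Finally, our trees are paths with many features, while optimal raising is tractable if only constantly many features occur on each root-to-leaf path \citep{HSSS25}. It is open which approximation guarantees are possible for the trees between these extremes.

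\end{document}
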